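# Stable Limits of Infinite Networks: A Proof Without Tails or Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the theorem of Der and Lee that a network whose output weights lie in the normal domain of attraction of a symmetric stable law converges to a stable process. The proof starts from the definition of that domain and applies the limit $(1+z/n)^n\to e^z$ twice: once backwards, with the help of the intermediate value theorem, and once forwards. It needs no tail asymptotics, regular variation, complex logarithm or symmetry of the weights, and it treats all indices $0<\alpha\le2$ together. Unbounded hidden units and centering constants are handled with the same lemma.

## 1 Introduction

A network with one hidden layer of width $n$ computes the random function

$$f_n(x)=\frac1{n^{1/\alpha}}\sum_{j=1}^n v_jh_j(x),\tag{1}$$

where the $h_j$ are hidden units and the $v_j$ are output weights. Neal [1] found a Gaussian process limit for weights of finite variance, and stable one-point limits for stable weights. Der and Lee [2, Propositions 1 and 2] identified the whole limit. If the weights are symmetric $\alpha$-stable, or merely in the normal domain of attraction of such a law, then $f_n$ converges to a symmetric $\alpha$-stable process with explicit joint characteristic functions.

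The hypothesis of this theorem says that the plain sums of the $v_j$ converge, and the conclusion says that randomly weighted sums converge. How much of the theory of stable laws is needed to get from one to the other?

Der and Lee sketch the case of exactly stable weights and state that the general case is similar. Later work reaches deep networks, which are not considered here. For stable weights, Favaro, Fortini and Peluchetti [3] use exact stability given the hidden units, while Bordino, Favaro and Fortini [4] combine a Breiman-type lemma with the generalized central limit theorem. Jung, Lee, Lee and Yang [5] allow symmetric weights with regularly varying tails, and pass from tails to characteristic functions by an Abelian theorem. Random rescaling of summands had been studied much earlier by Brockett [6], in terms of Lévy measures. The shortest complete route we know for general weights goes through a theorem of Feller [7, §XVII.1, Theorem 1] on powers of characteristic functions, which is proved by taking complex logarithms.

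This paper keeps the outline of that last route and replaces its one substantial step by a direct argument. Section 2.1 contains the proof, which consists of Lemma 1 and Proposition 1. Section 2.2 disposes of the centering constants that some definitions of the normal domain allow. Section 3 sets out what has been saved.

## 2 Limits of Network Functions

The assumptions are those of [2]. The $h_j$ are i.i.d. copies of a random function $h$ with $|h(x)|\le B$ for all $x$. The $v_j$ are i.i.d. copies of a variable $v$, independent of the hidden units. Convergence of processes means convergence of their finite-dimensional distributions, and $\Rightarrow$ denotes convergence in distribution.

Apart from elementary calculus, Lemma 1 and Proposition 1 use these standard facts.

- *Euler's limit.* If $z_n\to z$ in $\mathbb C$, then $(1+z_n/n)^n\to e^z$.
- *Slutsky's lemma.* If $W_n\Rightarrow W$, if $\theta_n\to\theta$ are constants, and if $R_n\to0$ in probability, then $\theta_nW_n+R_n\Rightarrow\theta W$.
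- *Lévy's continuity theorem.* If characteristic functions on $\mathbb R^d$ converge pointwise to a function continuous at $0$, then the limit is a characteristic function and the laws converge.
- *Kolmogorov's extension theorem.* Consistent finite-dimensional laws are those of a process.

### 2.1 Limits with normally attracted priors

Fix $0<\alpha\le2$ and $\sigma>0$. Write $\psi(\theta)=|\sigma\theta|^\alpha$, and let $Z$ be the symmetric stable variable with characteristic function $e^{-\psi}$. By definition, $v$ lies in the *normal domain of attraction* of $Z$ if

$$W_n=\frac1{n^{1/\alpha}}\sum_{j=1}^n(v_j-c_n)\Rightarrow Z\tag{2}$$

for some real constants $c_n$. The basic case is $c_n=0$, which includes weights distributed as $Z$. Let $\varphi_n$ be the characteristic function of a single summand $(v-c_n)/n^{1/\alpha}$, and define the remainder $r_n$ by

$$\varphi_n(\theta)=1-\frac{\psi(\theta)+r_n(\theta)}n.\tag{3}$$

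The argument rests on the following lemma, whose statement is a form of Feller's theorem.

**Lemma 1.** *Under (2), $r_n\to0$ uniformly on every interval $[-M,M]$.*

*Proof.* If not, there is $\varepsilon\in(0,1)$ such that, for infinitely many $n$, we have $|r_n|\ge\varepsilon$ somewhere in $[-M,M]$. Since $r_n$ is continuous and $r_n(0)=0$, for these $n$ there is a point $\theta_n\in[-M,M]$ where $|r_n(\theta_n)|=\varepsilon$ exactly. Pass to a subsequence along which $\theta_n\to\theta$ and $r_n(\theta_n)\to z$. Slutsky's lemma and Euler's limit give

$$e^{-\psi(\theta)}=\lim Ee^{i\theta_nW_n}=\lim\varphi_n(\theta_n)^n=e^{-\psi(\theta)-z}.$$

Thus $e^z=1$, which is impossible because $0<|z|=\varepsilon<1$. ∎

The network theorem now comes from averaging (3) over the hidden unit.

**Proposition 1.** *Under (2), the functions*

$$g_n(x)=\frac1{n^{1/\alpha}}\sum_{j=1}^n(v_j-c_n)h_j(x),$$

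*which equal $f_n(x)$ when $c_n=0$, converge to a symmetric $\alpha$-stable process $f$. With $\mathbf h=(h(x_1),\dots,h(x_d))$, the vector $(f(x_1),\dots,f(x_d))$ has characteristic function*

$$\Psi(\mathbf t)=\exp\big(-\sigma^\alpha E|\langle\mathbf t,\mathbf h\rangle|^\alpha\big)=\exp\Big(-\int_{S^{d-1}}|\langle\mathbf t,\mathbf s\rangle|^\alpha\,d\Gamma(\mathbf s)\Big),\tag{4}$$

*where $\Gamma(A)=\sigma^\alpha E\big[\,|\mathbf h|^\alpha;\ \mathbf h\ne0,\ \mathbf h/|\mathbf h|\in A\,\big]$. If $\mathbf h$ has a density $p$, then*

$$d\Gamma(\mathbf s)=\sigma^\alpha\Big(\int_0^\infty\rho^{\alpha+d-1}p(\rho\mathbf s)\,d\rho\Big)\,d\mathbf s.\tag{5}$$

*Proof.* The variable $\xi=\langle\mathbf t,\mathbf h\rangle$ is bounded, so $Er_n(\xi)\to0$ by Lemma 1. By independence, (3) and Euler's limit,

$$\Psi_n(\mathbf t):=Ee^{i\sum_kt_kg_n(x_k)}=\big(E\varphi_n(\xi)\big)^n=\Big(1-\frac{E\psi(\xi)+Er_n(\xi)}n\Big)^n\longrightarrow e^{-E\psi(\xi)}=\Psi(\mathbf t).\tag{6}$$

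The rest is read off from this formula. The limit is continuous at $0$, since $E|\xi|^\alpha\le|\mathbf t|^\alpha E|\mathbf h|^\alpha$. Hence the finite-dimensional laws converge, and their limits inherit consistency and define a process $f$. This process is symmetric $\alpha$-stable, because $\Psi$ is even and $\Psi(a\mathbf t)\Psi(b\mathbf t)=\Psi\big((|a|^\alpha+|b|^\alpha)^{1/\alpha}\mathbf t\big)$. Factoring $|\mathbf h|^\alpha$ out of $|\langle\mathbf t,\mathbf h\rangle|^\alpha$ gives the second form of (4), and polar coordinates $d\mathbf h=\rho^{d-1}d\rho\,d\mathbf s$ give (5). ∎

*Remark:* The factor $\sigma^\alpha$ in (5) is absent from the corresponding formula in [2], which should be read with $\sigma=1$.

The scalar lemma in [2] permits an unbounded multiplier when the weights are exactly stable. That freedom extends to normally attracted weights.

**Corollary 1.** *Suppose (2) holds with $c_n=0$. Then the characteristic function $\varphi$ of $v$ satisfies, for some constant $C$,*

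$$|1-\varphi(\theta)|\le C|\theta|^\alpha\qquad(\theta\in\mathbb R),\tag{7}$$

*and Proposition 1 remains true if boundedness of $h$ is replaced by $E|h(x)|^\alpha<\infty$ for each $x$.*

*Proof.* By Lemma 1 there is $K$ such that $|1-\varphi_n|\le K/n$ on $[-1,1]$ for all $n$. For $0<|\theta|\le1$, take $n=\lfloor|\theta|^{-\alpha}\rfloor$. Then

$$|1-\varphi(\theta)|=|1-\varphi_n(n^{1/\alpha}\theta)|\le K/n\le2K|\theta|^\alpha.$$

For $|\theta|>1$, use $|1-\varphi|\le2$. This proves (7), and so $|r_n(\xi)|\le(C+\sigma^\alpha)|\xi|^\alpha$. Dominated convergence gives $Er_n(\xi)\to0$, and the proof of Proposition 1 continues unchanged. ∎

#### 2.1.1 Example: Exactly stable priors

When $v$ is distributed as $Z$, even Lemma 1 can be dropped, and one obtains a rate. Take $h$ bounded, $c_n=0$ and $Y=\psi(\xi)$, so that $\Psi_n(\mathbf t)=(Ee^{-Y/n})^n$. Jensen's inequality and the bounds $1-y\le e^{-y}\le1-y+y^2/2$ for $y\ge0$ give

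$$0\le Ee^{-Y/n}-e^{-EY/n}\le\frac{E[Y^2]}{2n^2}.$$

Since $a^n-b^n\le n(a-b)$ for $0\le b\le a\le1$, it follows that

$$0\le\Psi_n(\mathbf t)-\Psi(\mathbf t)\le\frac{\sigma^{2\alpha}E|\langle\mathbf t,\mathbf h\rangle|^{2\alpha}}{2n}.$$

### 2.2 Limits with shifted priors

If normal attraction is defined with $c_n=0$, Proposition 1 is the whole theorem of Der and Lee. If arbitrary $c_n$ are allowed, one must still pass from $g_n$ to $f_n$, and some condition on means is necessary. For instance, with $\alpha=1$, $v=1+Z$ and $h\equiv1$, every $f_n(x)$ has the asymmetric law of $1+Z$.

The standing convention in [2] is that every variable with a first moment has mean zero. We need it only for $v$ when $\alpha>1$, and only for $h(x)$ when $\alpha=1$. The behaviour of centering constants is classical [7, §XVII.5]. We derive it from Lemma 1 so that nothing about domains of attraction is assumed. Put $\beta=1/\alpha-1$, so that

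$$\frac1{n^{1/\alpha}}\sum_{j=1}^nv_j=W_n+n^{-\beta}c_n.\tag{8}$$

**Lemma 2.** *Under (2), $\delta_n:=\max_{n\le m\le2n}|c_m-c_n|=o(n^\beta)$.*

*Proof.* Let $m=m(n)$ attain the maximum. Set $b_n=(c_n-c_m)/n^{1/\alpha}$ and $\lambda=(m/n)^{1/\alpha}\le2^{1/\alpha}$. Then

$$\varphi_m(\lambda\theta)=e^{i\theta b_n}\varphi_n(\theta),\qquad\psi(\lambda\theta)/m=\psi(\theta)/n.$$

By Lemma 1, both $\varphi_m(\lambda\theta)$ and $\varphi_n(\theta)$ equal $1-\psi(\theta)/n+o(1/n)$, uniformly for $|\theta|\le1$. Therefore

$$\min(2,\,2|b_n|/\pi)\le\sup_{|\theta|\le1}|e^{i\theta b_n}-1|=o(1/n),$$

so $b_n=o(1/n)$, as required. ∎

**Proposition 2.** *Let $h$ be bounded and let (2) hold with arbitrary $c_n$. If $\alpha>1$, assume that $Ev=0$ provided this mean exists. If $\alpha=1$, assume that $Eh(x)=0$ for all $x$. Then $f_n$ converges to the process $f$ of Proposition 1.*

*Proof.* Summing over dyadic blocks gives

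$$|c_n-c_1|\le\sum_{0\le j\le\log_2n}\delta_{2^j}.$$

If $\alpha<1$, then $\beta>0$ and Lemma 2 makes this sum $o(n^\beta)$. By (8), condition (2) also holds with zero centering, and Proposition 1 applies.

If $\alpha=1$, the sum is $o(\log n)$. The difference $f_n(x)-g_n(x)=c_nn^{-1}\sum_jh_j(x)$ then has second moment at most $B^2c_n^2/n\to0$. So $f_n$ and $g_n$ have the same limit.

If $\alpha>1$, then $\beta<0$ and

$$\sup_{m\ge n}|c_m-c_n|\le\sum_{j\ge0}\delta_{2^jn}=o(n^\beta).$$

Hence $c_n=c+o(n^\beta)$ for some constant $c$, and $v-c$ satisfies (2) with zero centering. Its characteristic function $\chi$ therefore obeys (7). Tonelli's theorem and the identity $\frac\pi2|y|=\int_0^\infty(1-\cos\theta y)\,\theta^{-2}d\theta$ give

$$\frac\pi2E|v-c|=\int_0^\infty\frac{1-\operatorname{Re}\chi(\theta)}{\theta^2}\,d\theta\le\int_0^\infty\frac{\min(2,C\theta^\alpha)}{\theta^2}\,d\theta<\infty.$$

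So the mean exists, and $iE(v-c)=\chi'(0)=0$ by (7). Thus $c=Ev=0$, and Proposition 1 applies with zero centering. ∎

## 3 Comparison with Earlier Proofs

Averaging a first-order expansion and raising it to the $n$th power, as in (6), is standard and appears in [3] and [5]. For exactly stable weights the expansion is immediate, and little was left to simplify. The substance of the general theorem lies in deriving the expansion from (2), and this is the step that has been shortened.

A proof through tails, in the manner of [4] or [5], must first convert (2) into tail asymptotics by the classical characterization of domains of attraction. It must then convert back, by an Abelian theorem or the generalized central limit theorem. The Gaussian index needs separate treatment. None of these steps occurs above.

Feller's route is much closer. Its difficulty is that an $n$th power does not determine its root: the numbers $z_n=e^{2\pi i/n}$ satisfy $z_n\to1$ and $z_n^n=1$, yet $n(z_n-1)\to2\pi i$. For symmetric weights a real logarithm suffices, but the normal domain of a symmetric law also contains asymmetric laws. For these the usual argument has five steps:

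1. Upgrade the convergence of $\varphi_n^n$ to locally uniform convergence.
2. Deduce that $\varphi_n$ eventually has no zero on a given interval.
3. Choose a continuous logarithm there.
4. Show that $n\log\varphi_n$ converges uniformly to $-\psi$, with no added multiple of $2\pi i$.
5. Replace $\log\varphi_n$ by $\varphi_n-1$, with a uniform error estimate.

The existence and convergence of these logarithms are the subject of a separate note by Finkelstein, Tucker and Veeh [8]. The idea behind step 4, that a continuous function cannot jump between branches, is classical, and Lemma 1 uses it too. What we add is to apply it to the remainder $r_n$ itself, at a single point where $|r_n|=\varepsilon$. At that point Euler's limit applies directly, and the five steps reduce to one displayed equation. We know of no earlier source for this argument, though one so short may have been noticed before.

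Lemma 1 and the limit (6) use only that $W_n$ is a sum of $n$ i.i.d. terms and that $\psi$ is continuous with $\psi(0)=0$. For bounded hidden units, the same lines therefore cover any norming constants, and indeed weights whose law depends on the width. Whenever the plain sum of the scaled weights has limiting characteristic function $e^{-\psi}$, the network has limiting characteristic functions $\exp(-E\psi(\langle\mathbf t,\mathbf h\rangle))$.
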